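# Pointwise Smooth Classification on Graphs: A Polylogarithmic Approximation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise smoothness asks each point of a graph to share its label with most of its neighbors. We study whether the predictions of a classifier can be made to satisfy it efficiently. Suppose that some labeling of an $n$-point weighted graph fits the labeled data and cuts at most an $\alpha$ fraction of the edge weight at every point. For each fixed $\gamma\in(0,1]$, we give a randomized polynomial-time algorithm that finds such a labeling with $O(\alpha\log^{4+\gamma}n)$ in place of $\alpha$. The graph and the number of classes are arbitrary. The method also gives polynomial-time $O(\log^{4+\gamma}n)$-approximations for the vertex-wise min-max versions of $s$–$t$ cut, multiway cut, multicut and weighted correlation clustering. The best published ratio that we know for these problems is $O(\sqrt n)$. The result is theoretical, as the polynomial has very high degree.

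## 1. Introduction

In graph-based semi-supervised learning, we are given $n\ge2$ points $\mathcal X$, a matrix $W$ of affinities between them, and a list $\mathcal L$ of examples with labels in $\mathcal Y$. The task is to choose a labeling $f:\mathcal X\to\mathcal Y$ that respects the examples and is smooth on the graph.

Classical methods measure smoothness by a sum over all edges (Blum & Chawla, 2001; Zhu et al., 2003). Fang, Chang and Lauw (2014) objected that a small sum says little about any particular point. They proposed that the label distribution of *every* point be statistically indistinguishable from that of a random neighbor. Their method, PGP, imposes such a condition on class probabilities and then predicts the likeliest class.

**Requirement: Smooth predictions.** That last step can destroy the property. On some graphs, PGP separates a point from half of its neighbors, although a labeling that fits the data separates every point from only an $O(1/n)$ fraction (Sect. 3.4). We therefore ask for pointwise smoothness of the predictions themselves.

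This is a cut problem in which the largest cut weight at any vertex is minimized. Vertex-wise objectives were introduced for correlation clustering by Puleo & Milenkovic (2016). On general graphs, Charikar et al. (2017) obtained an $O(\sqrt n)$-approximation, and Kalhan et al. (2019) showed that ratios below 2 are NP-hard.

**Difficulty: Rounding at every point.** Two obstacles arise.

- Probabilities can drift slowly across a region in which every hard boundary is rough. We need *stronger constraints* that exclude such drift. (O1)
- Our stronger constraints are nested to depth about $\log n/\log\log n$, and writing down all of them takes superpolynomial time. We need a way to *find the few that matter*. (O2)

**Our proposal.** For O1, we magnify the surroundings of a tentative boundary, condition on the boundary being real there, and repeat. The magnification compounds from level to level, but the smoothness cost does not.

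For O2, we keep a guess for each distance that determines where to magnify. Whenever the constraints contradict the guesses, we correct one guess by a perceptron step. New constraints are generated only after enough guesses have changed, and one potential function pays for all levels at once.

**Our contributions.** For every fixed $\gamma\in(0,1]$, we obtain the following in randomized polynomial time (Theorem 1).

- On any weighted graph, we find predictions that are pointwise smooth within a factor $O(\log^{4+\gamma}n)$ of a given target.
- Their training error is at most $1+1/\log n$ times that of the best labeling meeting the target.
- We approximate the vertex-wise min-max cut and clustering problems of Charikar et al. within $O(\log^{4+\gamma}n)$.

All proofs appear in the supplementary material at the end.

## 2. Smoothness Framework

We first state the goal (Sect. 2.1) and then introduce the constraints that address O1 (Sect. 2.2). Logarithms are to base 2, and all inputs are rational.

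### 2.1. Smooth Labeling Model

Let $Q$ be a nonnegative matrix on $\mathcal X$. For learning, it is the transition matrix $Q_{vu}=W_{vu}/\sum_{u'}W_{vu'}$. For the cut problems, it is $W$ itself. We use neither symmetry nor normalization.

DEFINITION 1 (POINTWISE SMOOTHNESS): Write $d^f(u,v)=\mathbf 1[f(u)\ne f(v)]$. A labeling or partition $f$ is *$\alpha$-smooth* if

$$\sum_uQ_{vu}\,d^f(u,v)\le\alpha\qquad\text{for every }v\in\mathcal X.\quad■$$

For a transition matrix, the left side is the total variation distance between the label of $v$ and that of a random neighbor. Definition 1 is thus the indistinguishability condition of Fang et al., applied to hard labels. Merging parts preserves $\alpha$-smoothness.

**Decomposition task.** All our results follow from one task. The input consists of $Q$, $\alpha\ge0$, and a linear system $\mathcal P$ in variables $d(u,v)$ and possibly auxiliary variables. The *promise* is that, for some $\alpha$-smooth $f^*$, the values $d=d^{f^*}$ extend to a solution of $\mathcal P$. We seek a solution of $\mathcal P$ together with a smooth partition whose parts have small $d$-diameter.

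**Parameters.** Fix $\gamma\in(0,1]$ and set

$$b=2^{\lceil14/\gamma\rceil},\quad C=6b+54,\quad t=\lceil\log(8n)\rceil,\quad N_0=72t,\quad N_i=N_{i-1}^{\,b}.$$

Let $L$ be the least positive integer with $N_L>n$, and put

$$w=\frac1{8N_0},\quad s_i=\frac{w}{128^i},\quad \Lambda=\frac1{s_L},\quad \tau=\frac w\Lambda,\quad \epsilon=\frac1{8\Lambda^2}.$$

Since $b^{L-1}\le\log n$, we have $128^{L-1}\le(\log n)^{\gamma/2}$. Also $N_0\ge288$. Hence

$$\Lambda\le1024N_0(\log n)^{\gamma/2}\le N_0^3,\qquad \kappa:=\frac{t\Lambda}{\tau}=O(\log^{4+\gamma}n).\tag{1}$$

The quantity $\kappa$ will be our loss in smoothness.

### 2.2. Magnification Model (O1)

**Views.** We organize the constraints in a forest whose nodes are called *views*. A view $h$ has three kinds of variables: a *mass* $\lambda_h\ge0$, a *height* $g_h(v)\ge0$ for each point, and a pseudometric $d_h$ on $\mathcal X$.

**Constraints on every view.** For all $u,v$,

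$$|g_h(u)-g_h(v)|\le d_h(u,v)\le\lambda_h,\qquad \sum_{u'}Q_{vu'}\,d_h(u',v)\le\alpha\lambda_h.\tag{2}$$

**Constraints on top views.** The roots of the forest are $n$ *top views*, one for each $c\in\mathcal X$. They share a solution $d$ of $\mathcal P$, and satisfy

$$\lambda_c=1/w,\qquad d_c=d/w,\qquad g_c(v)=d(c,v)/w.\tag{3}$$

**Constraints on child views.** A child $k$ of $h$ is specified by a nonempty *core* $A_k\subseteq\mathcal X$ and a *scale* $\rho_k\in\{11s_1,\dots,11s_L\}$. For a set $A$, let $g_h(A)$ and $d_h(A,v)$ denote the averages of $g_h(a)$ and $d_h(a,v)$ over $a\in A$. We require

$$\rho_k\lambda_k=g_h(A_k),\qquad \rho_kd_k\le d_h,\tag{4}$$

and, for every $v$,

$$\tfrac12\big[d_h(A_k,v)+g_h(A_k)-g_h(v)\big]\le\rho_kg_k(v)\le d_h(A_k,v).\tag{5}$$

We call all of the above, including $\mathcal P$, the *structural constraints*. They are linear.

PROPOSITION 1 (CONSISTENCY): Under the promise, the structural constraints of any forest have a solution $(\lambda_h^*,g_h^*,d_h^*)$. Its values at a view depend only on $f^*$ and on the path leading to that view. For a child $k$ of $h$, it satisfies $\lambda_k^*\le\Lambda\lambda_h^*$. ■

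**Implication.** Think of a view as describing a random labeling with a random center. Up to scaling, $g_h(v)$ is the probability that $v$ is separated from the center. A child draws a new center from its core, keeps only the event that the two centers are separated, and magnifies by $1/\rho_k$.

By Eq. 4, the mass of a child is determined by the height of its core. We will only use cores of height at most 4. The smoothness budget $\alpha\lambda_k$ then stays below $\alpha\Lambda$ at every depth. We call a view *moderate* in a given solution if its mass is at most $\Lambda$.

## 3. Constraint-based Learning

We now grow a suitable forest (Sects. 3.1 and 3.2) and turn its solution into a partition (Sect. 3.3).

### 3.1. Guess Constraints (O2)

Each view $h$ has a fixed real *capacity* $m_h$ and a growing *domain* $U_h\subseteq\mathcal X$ with $|U_h|\le m_h$. Top views have $U_h=\mathcal X$ and $m_h=n$. Balls are always taken within the domain:

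$$B_h(p,s)=\{u\in U_h:d_h(p,u)\le s\}.$$

**Guesses.** Each ordered pair $(v,u)\in U_h^2$ has a *guess* $\hat d_h(v,u)\in\{0,\epsilon,2\epsilon,\dots,\Lambda\}$, initially zero. For each sign $\sigma\in\{-1,1\}$ with $\hat d_h(v,u)+\sigma\epsilon\in[0,\Lambda]$, we impose the *guess constraint*

$$\sigma\big[d_h(v,u)-\hat d_h(v,u)\big]-\epsilon(1+\lambda_h)\le0.\tag{6}$$

To *update* this constraint is to add $\sigma\epsilon$ to its guess.

**Snapshots.** For each *tier* $i\in\{1,\dots,L\}$, a view holds at most one *snapshot*. A snapshot is taken from a solution of all current constraints in which $h$ is moderate, as follows.

1. Greedily choose a maximal family of pairwise disjoint balls $B_h(x,3s_i)$, with $x\in U_h$, each having at least $m_h/(2N_i)$ points. These are the cores of the snapshot. There are at most $2N_i$ of them.
2. For each core $A$, form $D_A=\{v\in U_h:d_h(A,v)\le111s_i\}$.
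3. If $|D_A|\le2m_h/N_{i-1}$, create a child with core $A$, scale $11s_i$, domain $D_A$ and capacity $3m_h/N_{i-1}$.

**Stale points.** A point $v$ becomes *stale* for this snapshot in either of two ways:

- it enters $U_h$ after the snapshot was taken;
- its guesses $\hat d_h(v,\cdot)$ receive at least $\epsilon m_h/N_i$ updates in total after the snapshot was taken.

All other points of $U_h$ are *fresh*.

When a point becomes stale, we count the stale points of the snapshot. If there are more than $m_h/(4N_i)$, we discard the snapshot and delete its children with all their descendants. Otherwise we insert the point into the domain of each child of the snapshot that lacks it. Such an insertion makes the point stale for that child's own snapshots, which are handled in the same way.

These rules preserve $U_k\subseteq U_h$ and $|U_k|\le m_k$. Since $A\subseteq D_A$, every capacity is at least 1. Capacities shrink by a factor of at least $N_0/3$ in each generation, so the depth is $O(\log n)$.

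### 3.2. Solving the Constraints

**Iterative algorithm.** Start with the top views and no snapshots. In each iteration, test the structural and guess constraints together by linear programming.

- *If they are feasible*, take any solution. If a moderate view lacks a snapshot in some tier, take one such snapshot. Otherwise stop and return the solution.
- *If they are infeasible*, compute Farkas multipliers $y_j\ge0$ for the guess constraints. These make the $y$-weighted sum of the left sides of Eq. 6 positive at every solution of the structural constraints. Select one guess constraint $j$ with probability proportional to $y_j\,m_{h(j)}^{2-C}$, where $h(j)$ is its view, and update it.

If the structural constraints alone are infeasible, the promise is false and we abort.

In the returned solution, call $p\in U_h$ *heavy* if $|B_h(p,w)|>m_h/N_0$, and *light* otherwise.

PROPOSITION 2 (COVERING): In the returned solution, every moderate view $h$ has the following properties.

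(a) If $k$ is a child of $h$, $v\in U_h$ and $d_h(A_k,v)\le10\rho_k$, then $v\in U_k$.

(b) Every light $p\in U_h$ has a child $k(p)$ with $d_h(A_{k(p)},p)\le\rho_{k(p)}$. ■

Thus children chosen from outdated solutions still serve the final one. Averaging over a large core makes this possible, because a few changed distances barely move the average.

### 3.3. Partition Computation

We now fix the returned solution and a choice of the children $k(p)$.

**Radii.** For a moderate view $h$, call $r\in\{2+w,2+2w,\dots,3\}$ *admissible* if no heavy point has height within $w$ of $r$. Independently for each such view, draw $J_h\in\{1,2,\dots\}$ with $\Pr[J_h>j]=(23/24)^j$. Let $r_h$ be the $\min(J_h,N_0)$-th smallest admissible radius.

**Sets.** The *rim* of $h$ consists of the points $p\in U_h$ with $r_h-\tau\le g_h(p)\le r_h$. They are all light. Let $K_h$ be the set of children $k(p)$ of rim points, so that $|K_h|\le n$. From the leaves upward, define

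$$S_h=\{v\in U_h:g_h(v)\le r_h\}\setminus\bigcup_{k\in K_h}S_k.\tag{7}$$

The children remove the rim, replacing the boundary at height $r_h$ with their own boundaries. Finally, order the top views, and assign each point to the first top view $c$ whose set $S_c$ contains it.

PROPOSITION 3 (PARTITION): Every moderate view $h$ has at least $N_0$ admissible radii, and every view in $K_h$ is moderate. The construction assigns every point, and each part has $d$-diameter at most $6w$. ■

**Class prediction.** For classification, we give each part the most frequent label among the examples that it contains. A part without examples receives any label.

### 3.4. Discussion: Comparison to Existing Methods

**Learning methods.** Take four cliques $G_1,\dots,G_4$ with $q\ge3$ points each and unit weights. Join $G_1$ to $G_2$, and $G_3$ to $G_4$, by perfect matchings. Join $G_2$ to $G_3$ by a path with two new interior points, $a$ and then $a'$. Label one point of $G_1$ as class 1, and its mirror image in $G_4$ as class 2.

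Assigning class 1 to exactly $G_1$ is $1/q$-smooth. In contrast, the minimum cut of Blum & Chawla (2001) removes an edge of the path.

The harmonic method of Zhu et al. (2003) and PGP also cut the path. Up to normalization and a degree factor, both score a class by the probability that a random walk hits its example first, with discounting in the case of PGP. A walk from $a'$ must pass through $a$ to reach class 1, so class 1 scores strictly higher at $a$ than at $a'$. By symmetry, $a$ receives class 1 and $a'$ receives class 2. Under all three methods, some point disagrees with half of its neighbors.

**Approximation algorithms.** Charikar et al. (2017) and Kalhan et al. (2019) round a single metric, choosing a boundary with about $\sqrt n$ points near it. Both papers prove polynomial integrality gaps for their relaxations. We treat the surroundings of the boundary as a new problem with its own conditioned metric.

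**Techniques.** Several ingredients come from earlier work.

- Conditioning a linear relaxation goes back to Sherali & Adams (1990). Cohen-Addad et al. (2022) applied it to aggregate correlation clustering.
- Geometrically distributed radii are standard in low-diameter decomposition (Linial & Saks, 1993; Bartal, 1996).
- The doubly exponential thresholds $N_i$ follow the region-growing idea of Seymour (1995).
- Large cores that survive many changes appear in dynamic shortest paths (Bernstein et al., 2021).
- The analysis of one update is a perceptron argument (Novikoff, 1962).
- Guruswami & Sinop (2012) compute only the part of a hierarchy that rounding reads, using nested ellipsoid runs. Such nesting would cost us a polynomial factor per level, which our shared potential avoids.

## 4. Theoretical Analysis

**Smoothness of the partition.** A point pays for a view only if it lies near that view's boundary. The views for which this happens form a subcritical branching process, so each point pays for only $O(\log n)$ of them.

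PROPOSITION 4 (SMOOTHNESS): For any returned solution, the partition of Sect. 3.3 is $\kappa\alpha$-smooth with probability at least $3/4$. ■

**Running time.** In expectation, an update moves the guesses toward the solution of Proposition 1. Updates also cause new views to be created, whose guesses must be learned in turn. However, a tier-$i$ child is smaller than its parent by a factor $N_{i-1}/3$, and such children are created at a rate polynomial in $N_{i-1}$. If views are weighted by a high power of their capacity, the new work is a small fraction of the progress made.

PROPOSITION 5 (CONVERGENCE): Under the promise, the algorithm of Sect. 3.2 stops after an expected $n^{C+O(1)}$ iterations. ■

These two propositions give our main result.

THEOREM 1 (POLYNOMIAL-TIME REALIZATION): For every fixed $\gamma\in(0,1]$, there are randomized algorithms that run in time polynomial in the input size and achieve the following with probability at least $1/2$.

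(a) Let $Q\ge0$, $\alpha\ge0$, a finite class set $\mathcal Y$ and examples $\mathcal L$ be given. Let $e^*$ be the least number of examples misclassified by an $\alpha$-smooth labeling. The algorithm outputs an $O(\alpha\log^{4+\gamma}n)$-smooth labeling that misclassifies at most $(1+1/\log n)\,e^*$ examples.

(b) On an undirected graph with nonnegative weights, the algorithm outputs an $s$–$t$ cut, multiway cut or multicut whose largest cut weight at a vertex is $O(\log^{4+\gamma}n)$ times the optimum.

(c) Given nonnegative similarity weights $W^+$ and dissimilarity weights $W^-$, the algorithm outputs a partition $f$ that minimizes

$$\max_v\sum_u\Big[W^+_{vu}\,d^f(u,v)+W^-_{vu}\big(1-d^f(u,v)\big)\Big]$$

within a factor $O(\log^{4+\gamma}n)$. ■

The ratios do not depend on the weights or on the number of classes. If $e^*=0$ in (a), all examples are fitted exactly. The quality of an output can be evaluated directly, so repetition makes the failure probability exponentially small.

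## 5. Conclusion

On every weighted graph, pointwise smoothness of hard predictions can be attained in randomized polynomial time, up to a polylogarithmic factor. The same holds for vertex-wise min-max cuts and correlation clustering.

The result has limits. The running time has degree $2^{O(1/\gamma)}$, which is impractically large even for $\gamma=1$, and we report no experiments. For a transition matrix, the guarantee is informative only when $\alpha<1/\kappa$. It concerns smoothness and training error, and makes no claim about test error. We do not claim that the exponent $4+\gamma$ is optimal.

## Supplementary Material: Proofs

The only external results used are Farkas' lemma and the polynomial-time solvability of linear programs.

### A. Proof of Proposition 1

Write $\delta=d^{f^*}$ and take $d=\delta$. We attach a nonnegative measure $\nu_h$ on $\mathcal X$ to each view, and set

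$$\lambda_h^*=\nu_h(\mathcal X),\qquad g_h^*(v)=\sum_a\nu_h(a)\,\delta(a,v),\qquad d_h^*=\lambda_h^*\,\delta .$$

For a top view $c$, let $\nu_c$ put mass $1/w$ at $c$. For a child $k$ of $h$, let $\nu_k$ put mass $g_h^*(a)/(\rho_k|A_k|)$ at each $a\in A_k$.

Eq. 2 follows from the triangle inequality and the smoothness of $f^*$. Eq. 3 is immediate. We have $\rho_k\lambda_k^*=g_h^*(A_k)\le\lambda_h^*$. This gives Eq. 4, and also $\lambda_k^*\le\Lambda\lambda_h^*$ because $1/\rho_k\le\Lambda$.

For Eq. 5, note that $\rho_kg_k^*(v)$ is the average of $g_h^*(a)\delta(a,v)$ over $a\in A_k$. It suffices to show, for each $a$, that

$$\tfrac12\big[\lambda_h^*\delta(a,v)+g_h^*(a)-g_h^*(v)\big]\le g_h^*(a)\delta(a,v)\le\lambda_h^*\delta(a,v).$$

If $\delta(a,v)=0$, all three expressions vanish. If $\delta(a,v)=1$, the right inequality is clear, and the left one reads $\lambda_h^*\le g_h^*(a)+g_h^*(v)$. This holds because every point is separated from at least one of $a$ and $v$. ∎

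### B. Proof of Proposition 2

At termination, $h$ has a snapshot in every tier. Consider tier $i$, and write $m=m_h$ and $s=s_i$. Let $d^0$ be the pseudometric of $h$ from which this snapshot was taken.

**Stability.** In any solution where $h$ is moderate, Eq. 6 gives $|d_h-\hat d_h|\le\epsilon(1+\Lambda)$ on $U_h^2$. The constraints omitted at the ends of the guess range are not needed for this, since $0\le d_h\le\Lambda$.

The view is moderate both at the snapshot and at termination. So a pair that was present at the snapshot, and whose guess has not been updated since, satisfies

$$|d_h(v,u)-d^0(v,u)|\le2\epsilon(1+\Lambda)\le s/2.\tag{8}$$

Any other distance has changed by at most $\Lambda$. A fresh point $v$ has fewer than $\epsilon m/N_i$ updated guesses, and a core $A$ has at least $m/(2N_i)$ points. Therefore

$$|d_h(A,v)-d^0(A,v)|\le s/2+2\epsilon\Lambda\le s\qquad\text{for fresh }v.\tag{9}$$

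**Part (a).** Let $k$ belong to tier $i$. A stale $v$ lies in $U_k$ by the insertion rule. A fresh $v$ with $d_h(A_k,v)\le110s$ has $d^0(A_k,v)\le111s$ by Eq. 9, so it was in $U_k$ from the start.

**Part (b).** Let $i$ be the least index with $|B_h(p,s_i)|>m/N_i$. Such an $i\le L$ exists because $m\le n<N_L$. Since $p$ is light, $i\ge1$. With $s=s_i$,

$$|B_h(p,s)|>m/N_i,\qquad |B_h(p,128s)|\le m/N_{i-1}.$$

At most $m/(4N_i)$ points are stale for the tier-$i$ snapshot. Hence $B_h(p,s)$ has more than $3m/(4N_i)$ fresh points. Let $x$ be one of them.

Each of these points $u$ has $d_h(x,u)\le2s$. By Eq. 8, all but $\epsilon m/N_i\le m/(4N_i)$ of them have $d^0(x,u)\le3s$. So at the time of the snapshot, the ball of radius $3s$ around $x$ had at least $m/(2N_i)$ points.

By maximality, that ball meets a core $A$. As $A$ has $d^0$-diameter at most $6s$, we get $d^0(A,x)\le9s$. Eq. 9 then gives $d_h(A,x)\le10s$, and so $d_h(A,p)\le11s$.

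It remains to check that a child was created for $A$. Every fresh $v\in D_A$ has $d_h(A,v)\le112s$, and hence $d_h(p,v)\le123s$. Counting fresh and stale points separately,

$$|D_A|\le\frac m{N_{i-1}}+\frac m{4N_i}\le\frac{2m}{N_{i-1}}.$$

The child therefore exists, and its scale is $11s$. ∎

### C. Proof of Proposition 3

**Admissible radii.** Take a maximal family of disjoint balls $B_h(x,w)$ with heavy centers. It has fewer than $N_0$ members, and every heavy point is within distance $2w$ of a center. By Eq. 2, an inadmissible radius is within $3w$ of the height of a center. Each center thus excludes at most 7 of the $8N_0$ candidates, and at least $N_0$ remain.

**Moderate children.** Let $k=k(p)$ for a rim point $p$. Eq. 2 gives $|g_h(A_k)-g_h(p)|\le d_h(A_k,p)\le\rho_k$, so

$$r_h-\tau-\rho_k\le g_h(A_k)\le r_h+\rho_k\le4.\tag{10}$$

By Eq. 4, $\lambda_k\le4/\rho_k\le\Lambda$. Top views are moderate as well, so Eq. 7 is well defined.

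**Properties of the sets.** We prove three facts about every moderate $h$.

- **(F1)** If $k\in K_h$, $v\in U_h$, $g_h(v)\le r_h$ and $g_k(v)\le4$, then $v\in U_k$ and $g_h(v)>r_h-w$.
- **(F2)** $\{v\in U_h:g_h(v)\le r_h-w\}\subseteq S_h\subseteq\{v:g_h(v)\le r_h\}$.
- **(F3)** No rim point of $h$ belongs to $S_h$.

For F1, Eqs. 5 and 10 give

$$d_h(A_k,v)\le2\rho_kg_k(v)+g_h(v)-g_h(A_k)\le9\rho_k+\tau\le10\rho_k .$$

So $v\in U_k$ by Proposition 2(a). Moreover, since $\rho_k\le11s_1$ and $\tau\le s_1$,

$$g_h(v)\ge g_h(A_k)-d_h(A_k,v)\ge r_h-10\rho_k-2\tau\ge r_h-112s_1>r_h-w .$$

In F2, the right inclusion holds by definition. Applied to the children, it shows that every point removed in Eq. 7 has $g_k(v)\le3$ for some $k\in K_h$. By F1, such a point has height above $r_h-w$. This proves the left inclusion.

For F3, let $p$ be a rim point and $k=k(p)$. Eq. 5 gives $g_k(p)\le1$, and F1 gives $p\in U_k$. By F2 for $k$, we have $p\in S_k$, so $p\notin S_h$.

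**The partition.** Since $g_c(c)=0$, F2 gives $c\in S_c$, and every point is assigned. Each $v\in S_c$ has $d(c,v)\le3w$, which gives the diameter bound. ∎

### D. Proof of Proposition 4

Fix a point $v$. Relative to $v$, call a moderate view $k$

- *inner* if $g_k(v)\le r_k-2w$;
- *outer* if $g_k(v)>r_k+w$;
- *undecided* otherwise.

To *scan* a list of views is to examine them in order, stopping after the first inner view or at the end of the list. Scan the top views. Then, for each undecided view $h$ found, scan $K_h$ in a fixed order, and continue in this way, one list at a time. Let $\mathcal H_v$ be the set of undecided views found.

**Step 1: Only distant points are separated from $v$.** Suppose that

$$d(u,v)\le\tau\qquad\text{and}\qquad d_h(u,v)\le\tau\ \text{ for all }h\in\mathcal H_v.\tag{11}$$

An examined view $k$ is either a top view or has its parent in $\mathcal H_v$. By Eqs. 2–4,

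$$|g_k(u)-g_k(v)|\le\Lambda\tau=w.$$

By F2, if $k$ is outer, neither point is in $S_k$. If $k$ is inner and $u,v\in U_k$, both are in $S_k$.

We claim that $u\in S_h\iff v\in S_h$ for every examined $h$ with $u,v\in U_h$. We argue from the leaves upward. Only the case $h\in\mathcal H_v$ remains, and there the heights of $u$ and $v$ differ by at most $\tau$.

Suppose first that one of the two heights exceeds $r_h$. Then each point is above $r_h$ or in the rim. By F2 and F3, neither is in $S_h$.

Suppose next that both heights are at most $r_h$, and let $k\in K_h$ be examined. If $k$ is outer, $S_k$ contains neither point. Otherwise $g_k(u),g_k(v)\le3+2w\le4$, so $u,v\in U_k$ by F1. By induction, $S_k$ contains both or neither.

If the scan of $K_h$ stopped at an inner view, that view removes both points from $S_h$. If it did not, all of $K_h$ was examined, and Eq. 7 treats the two points alike. This proves the claim.

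The scan of the top views always ends at an inner view, at the latest at $c=v$. Both points belong to the set of that view, and they agree on the sets of all earlier top views. So Eq. 11 implies that $u$ and $v$ lie in the same part.

Let $f$ be the final partition. We have shown that

$$d^f(u,v)\le\frac1\tau\Big[d(u,v)+\sum_{h\in\mathcal H_v}d_h(u,v)\Big]\qquad\text{for all }u.$$

All views in $\mathcal H_v$ are moderate. By Eqs. 2 and 3,

$$\sum_uQ_{vu}\,d^f(u,v)\le\frac{\alpha\,(1+\Lambda|\mathcal H_v|)}\tau.\tag{12}$$

**Step 2: Few views are undecided.** Reveal $J_k$ when $k$ is examined, and stop once $t$ undecided views have been found. No view is examined twice, and the next view is determined by the values already revealed. So each revealed value has its original geometric law, conditionally on the past.

At most $t$ lists are opened, each with at most $n$ views. Say that an *overflow* occurs if an examined view has $J_k>N_0$. Its probability is at most

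$$tn\,(23/24)^{72t}\le tn\,(8n)^{-3}\le\frac1{8n}.$$

For an examined view $k$, let $j_k$ be the least index in $\{1,\dots,N_0\}$ whose admissible radius is at least $g_k(v)-w$. If there is none, let $j_k=N_0+1$. Call $k$ a *hit* if $J_k\ge j_k$, and a *close hit* if $j_k\le J_k\le j_k+2$. The geometric law is memoryless, so each hit is close with conditional probability at most $3/24=1/8$.

Suppose that there is no overflow. Then the hits are exactly the inner and undecided views. An undecided view has $r_k\in[g_k(v)-w,\,g_k(v)+2w)$. This interval contains at most three candidate radii, so the view is a close hit.

Each list contributes at most one inner view. Hence, if $t$ undecided views are found without overflow, at least $t$ of the first $2t$ hits are close. The latter event has probability at most

$$\binom{2t}t8^{-t}\le2^{-t}\le\frac1{8n}.$$

Thus $\Pr[|\mathcal H_v|\ge t]\le1/(4n)$. With probability at least $3/4$, every point has $|\mathcal H_v|\le t-1$. The right side of Eq. 12 is then at most $\alpha t\Lambda/\tau=\kappa\alpha$. ∎

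### E. Proof of Proposition 5

Fix a number $I$ and consider the first $I$ iterations, or all iterations if the algorithm stops sooner. Sums over $h$ range over all views created in this period, including deleted ones. Let $T_h$ be the number of updates made at $h$, and define

$$z_h=1+\lambda_h^*,\qquad \mu_h=z_hm_h^C,\qquad x_h=T_h/m_h^2,\qquad \Sigma=\sum_h\mu_h .$$

An iteration creates at most $n$ views, and the depth is bounded. So $\Sigma$ is a bounded random variable.

**Step 1: Views pay for updates.** Give the guess $\hat d=\hat d_h(v,u)$ the potential

$$\phi=m_h^{C-2}\big[\hat d^{\,2}+2(\Lambda-\hat d)\,d_h^*(v,u)\big].$$

It is always nonnegative, and initially at most $2\Lambda z_hm_h^{C-2}$. A view has at most $m_h^2$ guesses during its life. Therefore, on every run, the net decrease of potential caused by all updates is at most $2\Lambda\Sigma$.

An update with sign $\sigma$ decreases $\phi$ by

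$$m_h^{C-2}\big[2\epsilon\sigma\big(d_h^*(v,u)-\hat d\big)-\epsilon^2\big].$$

For guess constraint $j$, write $\sigma_j$, $\hat d_j$ and $d_j^*$ for its sign, its guess, and the corresponding distance from Proposition 1. That solution satisfies the structural constraints, so the multipliers obey

$$\sum_jy_j\sigma_j(d_j^*-\hat d_j)>\epsilon\sum_jy_jz_{h(j)}.$$

Put $Z=\sum_jy_jm_{h(j)}^{2-C}$, which is positive. Conditionally on the past, the expected decrease is at least

$$\frac{\epsilon^2}Z\sum_jy_j\big(2z_{h(j)}-1\big)\ge\frac{\epsilon^2}Z\sum_jy_jz_{h(j)}.$$

The last expression is $\epsilon^2$ times the conditional expectation of $z_hm_h^{C-2}$ for the updated view $h$. We sum over iterations and use $T_hz_hm_h^{C-2}=x_h\mu_h$ to obtain

$$\mathbb E\sum_hx_h\mu_h\le\frac{2\Lambda}{\epsilon^2}\,\mathbb E\Sigma.\tag{13}$$

**Step 2: Updates pay for new views.** Fix a view $h$ and a tier $i$. Over all snapshots of that tier, count the occasions on which a point becomes stale.

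At most $m_h$ occasions come from insertions, because the domain only grows. Each other occasion uses at least $\epsilon m_h/N_i$ updates, and no update is used twice within a tier. So there are at most $m_h(1+x_hN_i/\epsilon)$ occasions.

Discarding a snapshot takes more than $m_h/(4N_i)$ of them. The number of tier-$i$ snapshots is therefore at most

$$1+4N_i\Big(1+\frac{x_hN_i}\epsilon\Big)\le\frac{5N_i^2(1+x_h)}\epsilon .$$

Each snapshot creates at most $2N_i$ children. By Proposition 1, each such child $k$ has

$$\mu_k\le\Lambda\,(3/N_{i-1})^C\mu_h\le\Lambda N_{i-1}^{-C/2}\mu_h .$$

Recall that $N_i=N_{i-1}^b$ and $C/2=3b+27$. Summing over all children ever created for $h$,

$$\sum_k\mu_k\le\frac{10\Lambda}\epsilon(1+x_h)\mu_h\sum_{i=1}^LN_{i-1}^{-27}\le\frac{\epsilon^2}{8\Lambda}(1+x_h)\mu_h.\tag{14}$$

The last step uses $\Lambda\le N_0^3$ and $N_0\ge288$, which give

$$\sum_iN_{i-1}^{-27}\le N_0^{-26}\le\frac1{40960\Lambda^8}=\frac{\epsilon^3}{80\Lambda^2}.$$

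**Step 3: Combining the bounds.** The top views contribute $\Sigma_0=(1+1/w)\,n^{C+1}$ to $\Sigma$. Every other view is a child, so Eqs. 13 and 14 give

$$\mathbb E\Sigma\le\Sigma_0+\frac{\epsilon^2}{8\Lambda}\Big(1+\frac{2\Lambda}{\epsilon^2}\Big)\mathbb E\Sigma\le\Sigma_0+\tfrac12\mathbb E\Sigma .$$

Hence $\mathbb E\Sigma\le2\Sigma_0$. Since $m_h,z_h\ge1$, the expected number of views is at most $2\Sigma_0$. By Eq. 13, the expected number of updates is at most $4\Lambda\Sigma_0/\epsilon^2$.

Every iteration except the last makes an update or takes a snapshot. A view $h$ discards a snapshot only after an insertion into $U_h$ or an update at $h$, so it takes at most $L(1+n+T_h)$ snapshots. The expected number of iterations is therefore $n^{C+O(1)}$, uniformly in $I$. Letting $I\to\infty$ completes the proof. ∎

### F. Proof of Theorem 1

**The decomposition routine.** Run the algorithm of Sect. 3.2, and abort it after four times the iteration bound of Proposition 5. All its linear programs then have polynomial size and coefficients of polynomial bit length. If it returns a solution, compute the partition of Sect. 3.3, and accept it only if it is $\kappa\alpha$-smooth.

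This routine runs in polynomial time on every input. An accepted output consists of a solution of $\mathcal P$ and a $\kappa\alpha$-smooth partition whose parts have $d$-diameter at most $6w$. Under the promise, Markov's inequality and Proposition 4 show that it accepts with probability at least $(3/4)^2>1/2$.

**Part (a).** For each $e\in\{0,\dots,|\mathcal L|\}$, run the routine with the following system $\mathcal P$. Every point has a probability vector $P_v$ on $\mathcal Y$, and

$$|P_u(y)-P_v(y)|\le d(u,v)\ \text{ for all }u,v,y,\qquad \sum_{(x,y)\in\mathcal L}\big(1-P_x(y)\big)\le e .$$

The promise holds for $e=e^*$. Label each accepted partition as in Sect. 3.3. This only merges parts, so the labeling is $\kappa\alpha$-smooth. Return the labeling with the fewest training errors.

To bound the errors for $e=e^*$, consider a part with $\ell\ge1$ examples, whose most frequent label occurs $\ell'$ times. The prediction makes $\ell-\ell'$ errors on it. Split these examples into $\ell'$ nonempty groups, each with pairwise distinct labels. For a group $(x_1,y_1),\dots,(x_j,y_j)$,

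$$\sum_{i=1}^jP_{x_i}(y_i)\le\sum_{i=1}^jP_{x_1}(y_i)+6w(j-1)\le1+6w(j-1).$$

The group thus contributes at least $(1-6w)(j-1)$ to the last constraint of $\mathcal P$, and the part contributes at least $(1-6w)(\ell-\ell')$. The total number of errors is at most

$$\frac{e^*}{1-6w}\le\Big(1+\frac1{\log n}\Big)e^*.$$

**Parts (b) and (c).** The optimum is either zero or lies between the smallest positive weight and the total weight. We try $\alpha=0$ and a doubling sequence covering this range, and return the best accepted output. There are polynomially many trials, and one has $\mathrm{OPT}\le\alpha\le2\,\mathrm{OPT}$. For that trial, the promise holds in both constructions below.

For (b), take $Q=W$, and let $\mathcal P$ require $d(u,v)=1$ for each pair that must be separated. Since $6w<1$, an accepted partition separates all these pairs. For $s$–$t$ cut and multiway cut, merge the parts without terminals into any part with a terminal. The cut weight at each vertex is at most $2\kappa\,\mathrm{OPT}$.

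For (c), take $Q=W^+$, and let $\mathcal P$ require $0\le d\le1$ and

$$\sum_uW^-_{vu}\big(1-d(u,v)\big)\le\alpha\qquad\text{for every }v.$$

At each vertex, the similarity weight cut by an accepted partition is at most $\kappa\alpha$. Two points in the same part have $1-d(u,v)\ge1-6w\ge1/2$, so the uncut dissimilarity weight is at most $2\alpha$. The objective is at most $2(\kappa+2)\,\mathrm{OPT}$, and Eq. 1 gives the stated ratio. ∎
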